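# Estimation of Compositional Quantile Regression Processes: The Quantile Level Removes Up to Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonseparable model $Y=f_0(X,U)$ when the quantile regression process $f_0$ is a hierarchical composition of unknown smooth links. For a mean or a single quantile, a link with smoothness $s$ and $t$ arguments costs $n^{-2s/(2s+t)}$ in squared error. We show that, for the whole process, it costs $n^{-2s/(2s+t-\kappa)}$. Here $\kappa$ is the number of independent directions in which the quantile level moves the arguments of the link, capped at two. Under regularity conditions, we construct a non-crossing estimator that attains this rate up to logarithms and a low-dimensional nuisance term, and we prove a corresponding lower bound. We also show that check loss minimization can miss the second dimension, whatever penalty is used. In one example a bivariate link is estimable at a nearly parametric rate, while every penalized check loss estimator over a class of moderate complexity is polynomially slower.

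## 1. Introduction

Suppose that $n$ independent observations follow the model
$$Y=f_0(X,U),\tag{1.1}$$
where $X\in[0,1]^d$, the disturbance $U$ is uniform on $(0,1)$ and independent of $X$, and $f_0(x,\cdot)$ is increasing. Then $f_0(x,\tau)$ is the conditional $\tau$-quantile of $Y$, and $f_0$ is called the quantile regression process (QRP).

Shen, Jiao, Lin, Horowitz and Huang (2022) estimate $f_0$ by one ReQU network that takes $\tau$ as an input. They minimize a check loss with random levels and penalize negative values of $\partial_\tau f$. For $f_0\in C^s$ they obtain the rate $n^{-(s-1)/(d+s+2)}$, up to logarithms. This is slower than the rate $n^{-2s/(2s+d)}$ for a single quantile (Chaudhuri, 1991). Their approach raises two questions. Can a model shared by all levels be estimated at a faster rate than a model for one level? If so, does the check loss attain that rate?

We answer these questions for compositional models, the usual setting for explaining the success of deep networks. If the links have smoothness $s_v\ge1$ and $t_v$ arguments, the benchmark rate is
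$$\max_v n^{-2s_v/(2s_v+t_v)}.\tag{1.2}$$
See Schmidt-Hieber (2020) and Kohler and Langer (2021) for means, and Shen et al. (2021) and Madrid Padilla, Tansey and Chen (2022) for single quantiles. Madrid Padilla, Madrid Padilla and Chatterjee (2025) obtain rates of this form for conditional distribution functions. Other recent network estimators of conditional distributions include those of Shen et al. (2025) and Chai, Fan and Gu (2026).

A simple example shows what changes. Let $f_0(x,\tau)=g(x+b(\tau))$ with $g\in C^s$ unknown, $s\ge2$ and $d\ge2$. Up to logarithms, the minimax rates are as follows.

| Levels at which the model is assumed | Squared error |
|---|---|
| One level | $n^{-2s/(2s+d)}$ |
| All levels, $b(\tau)=(3\tau,0,\dots,0)$ | $n^{-2s/(2s+d-1)}$ |
| All levels, $b(\tau)=(3\tau,\tau^2,0,\dots,0)$ | $n^{-2s/(2s+d-2)}$ |

Combining quantile levels is known to improve asymptotic variances (Zou and Yuan, 2008; Zhao and Xiao, 2014). Two results on improved rates are closer to ours. Horowitz (1996) estimates the univariate link of a transformation model at the parametric rate, a gain of one dimension. Hall and Yatchew (2007) show that separate data on derivatives lower the effective dimension of a regression. In (1.1) no derivatives are observed, but spacings between nearby quantiles carry similar information.

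The paper makes three contributions.

1. For tree-structured compositions with all links unknown, we construct a non-crossing estimator that replaces $t_v$ in (1.2) by $t_v-\kappa_v$, where $\kappa_v\in\{0,1,2\}$, up to logarithms and a nuisance term.
2. We prove lower bounds with the same exponents. In particular, three or more directions still remove only two dimensions.
3. We exhibit models with $\kappa_v=2$ in which penalized check loss minimization removes at most one dimension.

To our knowledge, both the gain of a second dimension and this failure of the check loss are new. The proofs use several known ideas. The estimator combines classical one-step correction with the random path method for electrical networks (Lyons and Peres, 2016). Barooah and Hespanha (2007) relate resistance to estimation variance. Chains of matched observations appear in the identification arguments of Torgovitsky (2015) and D'Haultfœuille and Février (2015). The check loss bound starts from a revealed preference inequality, as in Rochet (1987).

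Section 2 describes the model and Section 3 states the main results. Sections 4 and 5 treat the stochastic and approximation errors. Section 6 defines the estimator and Section 7 concludes. All proofs are in the Appendix.

## 2. Compositional quantile regression processes

Write $D=[0,1]^{d+1}$, with interior $D^\circ$ and points $\zeta=(x,\tau)$. The norm of $L^2(\mathcal K)$ is $\|\cdot\|_{\mathcal K}$. For noninteger $s$, $C^s$ is the Hölder class. The check loss is $\rho_\tau(y)=y\{\tau-I(y\le0)\}$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Put
$$\psi_n(s,k)=n^{-2s/(2s+k)}.$$

### 2.1. The model

Fix a rooted tree with $d$ leaves. The $j$th leaf computes $x_j$. An internal node $v$ with children $\mathrm{ch}(v)$ computes
$$f_v=g_v\circ H_v,\qquad H_v(x,\tau)=A_v(\tau)\big(f_u(x,\tau)\big)_{u\in\mathrm{ch}(v)}+b_v(\tau)\in\mathbb R^{t_v}.\tag{2.1}$$
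The unknown parameter is $\theta=(g_v,A_v,b_v)_v$. The function computed at the root is $f_\theta$.

**Assumption 1.** Fix $L\ge1$ and $s_v\ge2$, and let $s=\min_vs_v$. Each link satisfies $\|g_v\|_{C^{s_v}(\mathbb R^{t_v})}<L$. Each entry of $A_v$ and $b_v$ has $C^s[0,1]$ norm less than $L$. The unknown density $p$ of $X$ is $L$-Lipschitz, with $L^{-1}\le p\le L$.

The parameter space carries the topology of uniform convergence on compact sets. By interpolation, this convergence implies that of first derivatives.

Let $S_v$ index the covariates below $v$. Let $G_v(o,x,\tau)$ be the output at the root when the value of node $v$ is replaced by $o$. Thus $f_v$ depends only on $(x_{S_v},\tau)$, while $G_v$ does not depend on $x_{S_v}$. At the root, $G_v(o,x,\tau)=o$.

**Definition 1.** A parameter is *regular* if $\partial_\tau f_\theta>0$ on $D$ and, for every internal node $v$, we have $\partial_oG_v>0$ on $[-L,L]\times D$ and the Jacobian of $H_v$ has rank $t_v$ throughout $D$.

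### 2.2. The level rank of a link

**Definition 2.** For $z\in H_v(D^\circ)$, the *level rank* is
$$\operatorname{rk}_v(z)=\dim\operatorname{span}\{\partial_\tau H_v(\zeta):\zeta\in D^\circ,\ H_v(\zeta)=z\}.$$

The disturbance is scalar, but different pairs $(x,\tau)$ can reach the same $z$ from different directions. The level rank can therefore exceed one.

- If $H_v$ does not depend on $\tau$, as for the regression function in a separable model, the rank is zero.
- The model of Shen et al. (2022) has one internal node, with $H(x,\tau)=(x,\tau)$. Its rank is one.
- Let $H(x,\tau)=x+b(\tau)$, with $b'$ and $b''$ linearly independent everywhere. The fiber through $(x,\tau)$ contains $(x+b(\tau)-b(\tau'),\tau')$ for all $\tau'$ near $\tau$, so the rank is at least two. In logarithmic coordinates, this is the product of covariate and level features used in implicit quantile networks (Dabney et al., 2018).

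## 3. Main results

Fix an interior box $\mathcal K=[a,1-a]^{d+1}$ with $0<a\le1/3$.

### 3.1. Upper bound on the estimation error

Let $\nu=2$ in general. If the root is the only internal node, let $\nu=1$. If in addition $(A,b)$ is known, or is restricted to a fixed finite-dimensional affine space, let $\nu=0$.

**Theorem 1.** *Let Assumption 1 hold, and let $\kappa_v\in\{0,1,2\}$. Let $\Theta_0$ be a compact set of regular parameters, each satisfying $\operatorname{rk}_v\ge\kappa_v$ on $H_v(D^\circ)$ for every $v$. There are a neighborhood $\Theta$ of $\Theta_0$, independent of $n$, and an estimator $\hat f$, strictly increasing in $\tau$, such that for $n\ge3$,*
$$\sup_{\theta\in\Theta,\,p}\mathbb E\|\hat f-f_\theta\|_{\mathcal K}^2\le C(\log n)^C\Big\{\max_v\psi_n(s_v,t_v-\kappa_v)+\psi_n(s,\nu)\Big\}.$$

Polynomials are ReQU networks (Shen et al., 2022, Theorem 4) and are dense in $C^1(D)$. Hence $\hat f$ may also be taken to be a non-crossing ReQU network.

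### 3.2. Minimax lower bound

Both lower bounds perturb one link of a fixed parameter.

**Assumption 2.** The parameter $\theta^0$ is regular and has infinitely differentiable components. For a node $v$ and a point $\zeta_0$ in the interior of $\mathcal K$, the point $z_0=H_v(\zeta_0)$ does not belong to $H_v([0,1]^d\times\{0,1\})$.

The last condition says that the values of $g_v$ near $z_0$ do not affect the endpoints of the conditional support of $Y$. It excludes boundary estimation, which is a different problem.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\kappa\in\{0,1,2\}$. If $\kappa<2$, suppose that $\operatorname{rk}_v=\kappa$ near $z_0$ under $\theta^0$. For every neighborhood $\Theta$ of $\theta^0$, every fixed $p$ and all large $n$,*
$$\inf_{\hat f}\sup_{\theta\in\Theta}\mathbb E\|\hat f-f_\theta\|_{\mathcal K}^2\ge c\,\psi_n(s_v,t_v-\kappa).$$

The case $\kappa=2$ needs no condition on the level rank.

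Suppose that Theorem 2 applies with $\kappa=\kappa_v$ at a node attaining the maximum in Theorem 1, and that this maximum is at least $\psi_n(s,\nu)$. Then the minimax rate is
$$\max_v n^{-2s_v/(2s_v+t_v-\kappa_v)}\tag{3.1}$$
up to logarithms. With a common smoothness index, the second requirement is $\max_v(t_v-\kappa_v)\ge\nu$.

For example, consider $g(h_1(x_1,\tau),\dots,h_d(x_d,\tau))$ with $d\ge4$ and all $d+1$ links unknown and of smoothness $s$. Take $L$ large, $g^0(z)=\sum_j\arctan z_j$, and $h^0_j=x_j+3\tau+j\tau^2$ on the unit square. On a fixed neighborhood of this parameter the minimax rate is $\psi_n(s,d-2)$, up to logarithms, whereas (1.2) gives $\psi_n(s,d)$.

### 3.3. Lower bound for check loss estimators

A *penalized check loss estimator* is a measurable choice of
$$\hat f\in\arg\min_{f\in\mathcal F_n}\Big\{\frac1n\sum_{i=1}^n\int\rho_\tau\big(Y_i-f(X_i,\tau)\big)\,\mu_i(d\tau)+\operatorname{pen}_n(f)\Big\}.\tag{3.2}$$
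The class $\mathcal F_n$ is nonrandom, satisfies the usual measurability conditions, and need not lie in the model. The $\mu_i$ are i.i.d. random probability measures, independent of the data, whose mean is the uniform distribution. The real-valued penalty may depend on $(X_i,\mu_i)_{i\le n}$, but not on the responses. No convexity is assumed.

The estimator of Shen et al. (2022) has this form with $\mu_i=\delta_{\xi_i}$. Taking each $\mu_i$ uniform gives the integrated check loss.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $t_v\ge2$. Suppose that, under $\theta^0$, $\partial_\tau H_v$ is a multiple of one fixed vector near $\zeta_0$. Let $\Theta$ be a neighborhood of $\theta^0$ and $O$ a neighborhood of $z_0$. Let $\Theta_*$ consist of the parameters in $\Theta$ that differ from $\theta^0$ only in the values of $g_v$ on $O$. There is $c>0$ such that, for all large $n$, every estimator (3.2) whose class has pseudo-dimension*
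$$\operatorname{Pdim}(\mathcal F_n)\le c\,n^{(s_v+t_v-1)/(2s_v+t_v-1)}/\log n\tag{3.3}$$
*satisfies*
$$\sup_{\theta\in\Theta_*}\mathbb E\|\hat f-f_\theta\|_D^2\ge c\,\psi_n(s_v,t_v-1).$$

The limit in (3.3) is polynomially larger than $n^{t_v/(2s_v+t_v-2)}$, the dimension of a spline space that approximates $g_v$ at the optimal rate. So the failure is not caused by a lack of approximation power.

**Corollary 1.** *Let $d\ge2$ and $f_\theta(x,\tau)=g(x+b(\tau))$, where $b(\tau)=(3\tau,b_2(\tau),0,\dots,0)$ is known. Suppose that $b_2$ is smooth, vanishes on $[0.4,0.6]$, and has $b_2''>0$ elsewhere. Let $g^0(z)=\arctan z_1$, let $\zeta_0$ be the center of $D$, and take $L$ large. For small $\Theta$ and $O$, the minimax squared $L^2(D)$ risk over $\Theta_*$ is $\psi_n(s,d-2)$ up to logarithms. Every estimator satisfying (3.2) and (3.3) has maximal risk at least $c\,\psi_n(s,d-1)$.*

For $d=2$ these two rates are $n^{-1}$ and $n^{-2s/(2s+1)}$.

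## 4. Stochastic error

The process $\tau-I(U\le\tau)$ has the covariance of a Brownian bridge. A linear functional of $f_0$ is therefore easy to estimate if its weight has a small antiderivative in $\tau$, even when the weight itself is large.

**Definition 3.** A weight $w$ is *$(h,t,\kappa)$-admissible* on an interior box $\mathcal K'$ if $w=w_0+\partial_\tau W$, where $w_0$ and $W$ are supported in $\mathcal K'$, $W$ is absolutely continuous in $\tau$, and
$$\|w\|_1\le C\log\tfrac1h,\qquad\|w\|_\infty\le Ch^{-t}\log\tfrac1h,\qquad\|w_0\|_2^2+\|W\|_2^2\le Ch^{\kappa-t}\log^2\tfrac1h.$$

Let $\tilde f,\tilde p,m$ be fixed functions. From a block of $N\asymp n$ observations, form
$$\hat T=\frac1N\sum_{i=1}^N\int_0^1\frac{(w\,m\,\partial_\tau\tilde f)(X_i,\tau)}{\tilde p(X_i)}\big\{\tau-I(Y_i\le\tilde f(X_i,\tau))\big\}\,d\tau.\tag{4.1}$$

**Lemma 1.** *Let $\beta\ge2$, $0\le\kappa\le\min(2,t)$ and $h=n^{-1/(2\beta+t-\kappa)}$. Let $w$ be $(h,t,\kappa)$-admissible on $\mathcal K'$. Suppose that $f_0$ and $\tilde f$ have $C^2$ norms at most $C$, that $\partial_\tau f_0\ge c$ and $\tilde p\ge c$, and that $|m|+|\partial_\tau m|\le C$. Suppose that, for some $\alpha>0$,*
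$$\sup_{\mathcal K'}|\tilde f-f_0|\le\epsilon\le n^{-2\alpha},\qquad\|\tilde p-p\|_\infty\le n^{-\alpha},\qquad h^\beta\le n^{-2\alpha}.$$
*For large $n$, with probability at least $1-n^{-d-3}$,*
$$\Big|\hat T-\int wm(f_0-\tilde f)\Big|\le C\log^2n\,(h^\beta+n^{-\alpha}\epsilon).$$

## 5. Approximation error

We next find an admissible weight that recovers the value of a link at a point.

**Definition 4.** Let $H$ map a unit cube, whose last coordinate is $\tau$, into $\mathbb R^t$. Points $\zeta_1,\zeta_2$, possibly equal, are *$(\kappa,\lambda)$-witnesses* for $z$ if:

- each lies in $H^{-1}(z)$, at distance at least $\lambda$ from the boundary;
- the Jacobian of $H$ at each has $t$ singular values at least $\lambda$;
- $|\sum_{j\le\kappa}a_j\partial_\tau H(\zeta_j)|\ge\lambda|a|$ for all $a\in\mathbb R^\kappa$.

**Lemma 2.** *Suppose that $\|H\|_{C^2}\le C$ and that $z$ has $(\kappa,\lambda)$-witnesses, with $\kappa\le2$. For $\beta\ge2$ and all small $h$, there is an $(h,t,\kappa)$-admissible weight on the box with sides $[\lambda/2,1-\lambda/2]$ such that*
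$$\Big|\int w\,(g\circ H)-g(z)\Big|\le C\|g\|_{C^\beta}h^\beta\qquad\text{for all }g\in C^\beta(\mathbb R^t).$$
*The constants depend only on $\beta$, $\lambda$, the dimensions and the bound on $H$.*

The weight comes from a random path that alternates between two moves. The first changes $(x,\tau)$ within a fiber of $H$, which leaves $g\circ H$ unchanged. The second changes $\tau$ alone, and the resulting increment is estimated through a quantile spacing. At length scale $\ell$, the paths spread over a volume of at least order $\ell^\kappa h^{t-\kappa}$. This scale contributes at most order $\ell^{2-\kappa}h^{\kappa-t}$ to the squared norm of $W$. For $\kappa=1$ the longest scale dominates, and for $\kappa=2$ all scales contribute equally.

## 6. Computation

Let $\mathcal D$ be the height of the tree. Put $\alpha=1/(3d+9)$ and $J=\mathcal D/\alpha$.

**Lemma 3.** *Under the conditions of Theorem 1, there are a neighborhood $\Theta$ of $\Theta_0$ and boxes $\mathcal K_0\supset\dots\supset\mathcal K_J=\mathcal K$, with $\mathcal K_{j-1}=[\lambda_j/2,1-\lambda_j/2]^{d+1}$ and $\lambda_j>0$, such that the following holds for all $\theta\in\Theta$. We have $\partial_\tau f_\theta\ge c$ and $\partial_oG_v\ge c$. For $1\le j\le J$, every point of $H_v(\mathcal K_j)$ has $(\kappa_v,\lambda_j)$-witnesses.*

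Let $\pi_v$ be the uniform density of the covariates outside $S_v$ on the box with sides $[1/3,2/3]$, with $\pi_v=1$ if there are none. Define
$$\phi_v(o,\tau)=\int G_v(o,x,\tau)\pi_v\,dx_{S_v^c}.$$
The tree structure gives
$$\int f_\theta\,\pi_v\,dx_{S_v^c}=\phi_v(f_v,\tau),\qquad\partial_o\phi_v\ge c.\tag{6.1}$$
Thus the part of the tree outside the subtree of $v$ enters this average only through one bivariate function.

Put
$$h_v=n^{-1/(2s_v+t_v-\kappa_v)},\qquad\eta=n^{-s/(2s+\nu)},\qquad\epsilon_*=\eta+\max_vh_v^{s_v}.$$
Since $s_v\ge2$ and $t_v\le d+1$, we have $n^{-1/2}\le\epsilon_*\le2n^{-3\alpha}$.

Partition $\Theta$ into $\mathcal N$ cells, on each of which all the functions $A_v,b_v,\phi_v$ vary by at most $\eta$ in the supremum norm. A $C^s$ ball on a $k$-dimensional box has metric entropy $O(\eta^{-k/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Also, $\phi_v$ is known at the root. In each of the three cases defining $\nu$, we may therefore take
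$$\log(2\mathcal N)\le C\eta^{-\nu/s}\log n=Cn\eta^2\log n.\tag{6.2}$$

Finally, define deterministic tolerances. They are zero at the leaves. At internal nodes, $\epsilon_v^{(0)}=n^{-3\alpha}\log n$ and
$$\epsilon_v^{(j)}=\log^3n\,\Big\{\epsilon_*+\max_{u\in\mathrm{ch}(v)}\epsilon_u^{(j-1)}+n^{-\alpha}\max_u\epsilon_u^{(j-1)}\Big\}.\tag{6.3}$$

**Algorithm 1.** Split the sample into nearly equal blocks numbered $0,\dots,J+1$. Each parameter below is the first qualifying element of a fixed dense sequence in its cell. If none qualifies, take the first element.

1. Divide $[0,1]^d$ into cubes with side of order $n^{-1/(d+2)}$. From block $0$, compute the histogram $\tilde p$, truncated to $[L^{-1},L]$, and the empirical quantile function $\bar f$ in each cube.
2. In each cell, choose $\theta^{(0)}$ with $\|f_{\theta^{(0)}}-\bar f\|_\infty\le n^{-3\alpha}$.
3. In each cell, repeat the following for $j=1,\dots,J$. Tildes refer to $\theta^{(j-1)}$.
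   - For each $v$ and each $\zeta$ in a grid of mesh $1/n$ in $\mathcal K_j$, apply Lemma 2 to $\tilde H_v$, viewed as a function of $(x_{S_v},\tau)$. Use $z=\tilde H_v(\zeta)$ and $(h,\beta,\kappa)=(h_v,s_v,\kappa_v)$, and call the weight $w$.
   - Compute (4.1) from block $j$, with weight $w\pi_v$ and $m=1/\partial_o\tilde\phi_v(\tilde f_v,\tau)$. Set $\hat f_v(\zeta)=\int w\tilde f_v+\hat T$.
   - Choose $\theta^{(j)}$ with $|f_v^{(j)}-\hat f_v|\le\epsilon_v^{(j)}/2$ on the grid, for every $v$.
4. Draw independent uniform levels $\xi_i$ for block $J+1$. Among the $\mathcal N$ functions $f_{\theta^{(J)}}$, return one that minimizes $\sum_iI\{(X_i,\xi_i)\in\mathcal K\}\rho_{\xi_i}(Y_i-f(X_i,\xi_i))$ on that block.

The output belongs to the model, so its quantile curves do not cross. Step 4 does not conflict with Theorem 3, because its candidates depend on the responses.

## 7. Conclusion

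Sharing a link across quantile levels can remove up to two of its dimensions. In the models of Theorem 3, penalized check loss minimization recovers at most one of them.

Several questions remain. Our bounds do not match when the nuisance term $\psi_n(s,\nu)$ dominates, and we have not optimized the logarithms. Algorithm 1 searches over many cells, and we make no claim of computational efficiency. Theorem 3 requires a region in which the disturbance acts in a fixed direction, and it does not cover classes or penalties chosen using the responses.

## References

- Barooah, P. and Hespanha, J. P. (2007). Estimation on graphs from relative measurements. *IEEE Control Systems Magazine* 27.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.
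- Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* 19.
- Dabney, W., Ostrovski, G., Silver, D. and Munos, R. (2018). Implicit quantile networks for distributional reinforcement learning. *ICML*.
- D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.
- Hall, P. and Yatchew, A. (2007). Nonparametric estimation when data on derivatives are available. *Ann. Statist.* 35.
- Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64.
- Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* 49.
- Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.
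- Madrid Padilla, C. M., Madrid Padilla, O. H. and Chatterjee, S. (2025). Risk bounds for distributional regression. arXiv:2505.09075.
- Madrid Padilla, O. H., Tansey, W. and Chen, Y. (2022). Quantile regression with ReLU networks: estimators and minimax rates. *J. Mach. Learn. Res.* 23.
- Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* 16.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Shen, G., Dai, R., Wu, G., Luo, S., Shi, C. and Zhu, H. (2025). Deep distributional learning with non-crossing quantile network. arXiv:2504.08215.
- Shen, G., Jiao, Y., Lin, Y., Horowitz, J. L. and Huang, J. (2021). Deep quantile regression: mitigating the curse of dimensionality through composition. arXiv:2107.04907.
- Shen, G., Jiao, Y., Lin, Y., Horowitz, J. L. and Huang, J. (2022). Estimation of non-crossing quantile regression process with deep ReQU neural networks. arXiv:2207.10442.
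- Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30.
- Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* 36.

## Appendix A. Proofs of theorems, corollaries and lemmas

### Proof of Theorem 1

The error is bounded, so we may assume that $n$ is large. Consider the cell containing the true parameter $\theta$, and write $f_0=f_\theta$.

*Initial estimate.* If $X_i$ lies in the same cube as $x$, then $Y_i=f_0(x,U_i)+O(n^{-1/(d+2)})$. Apply Bernstein's inequality to the cube counts and the Dvoretzky–Kiefer–Wolfowitz inequality to the $U_i$ in each cube. With probability $1-O(1/n)$,
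$$\|\bar f-f_0\|_\infty+\|\tilde p-p\|_\infty\le Cn^{-1/(d+2)}\sqrt{\log n}=o(n^{-3\alpha}).$$
A qualifying $\theta^{(0)}$ then exists. By (6.1) and the definition of the cells,
$$\|f_v^{(0)}-f_v\|_\infty\le C(n^{-3\alpha}+\eta)\le\epsilon_v^{(0)}.$$

*One iteration.* Suppose that $|\tilde f_v-f_v|\le\epsilon_v^{(j-1)}$ on $\mathcal K_{j-1}$ for all $v$. Put $\epsilon=\max_u\epsilon_u^{(j-1)}$. By (6.3), every tolerance is at most $n^{-3\alpha}(\log n)^C\le n^{-2\alpha}$. Hence Lemma 1 applies conditionally on the earlier blocks. A union bound makes it valid at all nodes and grid points with probability $1-O(1/n)$.

Fix $v$ and a grid point $\zeta$. The functions $w$ and $m$ depend only on $(x_{S_v},\tau)$. By (6.1) and Taylor's formula,
$$\begin{aligned}\int w\pi_vm(f_0-\tilde f)&=\int wm\{\phi_v(f_v,\tau)-\tilde\phi_v(\tilde f_v,\tau)\}\\&=\int w(f_v-\tilde f_v)+O\{(\eta+\epsilon^2)\log n\}.\end{aligned}$$
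Put $\gamma=\eta+\max_{u\in\mathrm{ch}(v)}\epsilon_u^{(j-1)}$. By (2.1), $|H_v-\tilde H_v|\le C\gamma$ on $\mathcal K_{j-1}$. Lemma 2, applied to the true link, gives
$$\int wf_v=\int w\,(g_v\circ\tilde H_v)+O(\gamma\log n)=f_v(\zeta)+O(h_v^{s_v}+\gamma\log n).$$
Together with Lemma 1, these relations yield
$$|\hat f_v(\zeta)-f_v(\zeta)|\le C\log^2n\,(\epsilon_*+\gamma+n^{-\alpha}\epsilon)\le\epsilon_v^{(j)}/4.$$
Thus a qualifying $\theta^{(j)}$ exists. Its error is at most $3\epsilon_v^{(j)}/4$ on the grid. By Lipschitz continuity, it is at most $\epsilon_v^{(j)}$ on $\mathcal K_j$.

*Contraction.* Write $E_j=\max_v\epsilon_v^{(j)}$. For $i\le\mathcal D$, (6.3) gives $E_{j+i}\le(\log n)^C(\epsilon_*+E_j)$. Induction on the height of $v$ then shows that
$$\epsilon_v^{(j+i)}\le(\log n)^C(\epsilon_*+n^{-\alpha}E_j)\qquad\text{if }\operatorname{height}(v)\le i\le\mathcal D.$$
In particular, this bounds $E_{j+\mathcal D}$. Applying it $1/\alpha$ times gives $E_J\le(\log n)^C\epsilon_*$. So, with probability $1-O(1/n)$, one candidate is within $(\log n)^C\epsilon_*$ of $f_0$ on $\mathcal K$.

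*Selection.* For a fixed candidate $f$, let $Z_f$ be its loss in Step 4 minus that of $f_0$, for one observation. It is bounded, and $\mathbb EZ_f^2\le C\|f-f_0\|_{\mathcal K}^2$. If $F$ is the conditional distribution function of $Y$, then
$$\mathbb EZ_f=\int_{\mathcal K}p(x)\int_{f_0(x,\tau)}^{f(x,\tau)}\{F(y\mid x)-\tau\}\,dy\,dx\,d\tau\asymp\|f-f_0\|_{\mathcal K}^2.$$
Here we use that $f-f_0$ is bounded, that $\partial_\tau f_0\asymp1$, and that $\tau$ stays away from $0$ and $1$.

By Bernstein's inequality, with probability $1-e^{-u}$ every empirical mean of $Z_f$ is within $\mathbb EZ_f/2+C\{\log(2\mathcal N)+u\}/n$ of $\mathbb EZ_f$. Conditionally on the candidates, it follows that
$$\mathbb E\|\hat f-f_0\|_{\mathcal K}^2\le C\min_f\|f-f_0\|_{\mathcal K}^2+C\log(2\mathcal N)/n.$$
The theorem follows from (6.2). ∎

### Proof of Theorem 2

Write $H,G,g$ for $H_v,G_v,g_v$ under $\theta^0$, and put $t=t_v$ and $\beta=s_v$. Let $k=t-1$ if $\kappa=1$, and $k=t$ otherwise.

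*Coordinates.* Choose smooth coordinates $(z',z'')\in\mathbb R^k\times\mathbb R^{t-k}$ near $z_0$. Let $\Omega$ be a small open coordinate cube around $z_0$, rescaled to $(0,1)^t$.

If $\kappa=1$, the spans in Definition 2 form a smooth line field. To see this, compose $\partial_\tau H$ with a local section of $H$ through a point of the fiber where $\partial_\tau H\ne0$. In this case choose flow-box coordinates, so that $\partial_\tau(z'\circ H)=0$ on $H^{-1}(\Omega)$. If $\kappa=0$, this identity holds automatically.

Take $\Omega$ so small that its closure avoids $H([0,1]^d\times\{0,1\})$. Since $H$ is a submersion on the compact set $D$, the image of Lebesgue measure under $H$ has a bounded density. Since $H$ is a submersion at $\zeta_0$, the image of Lebesgue measure on $\mathcal K$ has a density bounded below on $\Omega$, after shrinking $\Omega$ if necessary.

*Perturbations.* Let $h\asymp n^{-1/(2\beta+t-\kappa)}$ be the reciprocal of an integer, and put $\delta=c_0h^\beta$. In each dimension, let $\varphi$ be a smooth function that is positive on the open unit cube and zero elsewhere. In dimension zero let $\varphi=1$. For $j\in\{0,\dots,h^{-1}-1\}^k$, define
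$$e_j(z)=\delta\,\varphi(z'/h-j)\varphi(z''),\qquad u_j=G((g+e_j)\circ H,\cdot)-G(g\circ H,\cdot).$$
The sets $\Omega_j=\{e_j>0\}$ are disjoint. For a binary vector $\omega$, replacing $g$ by $g+\sum_j\omega_je_j$ gives the QRP
$$f_\omega=f_{\theta^0}+\sum_j\omega_ju_j.$$
The change of link has $C^\beta$ norm at most $Cc_0$, and its $C^1$ norm tends to zero. For small $c_0$ and large $n$, all these parameters lie in $\Theta$ and satisfy $\partial_\tau f_\omega\ge c$.

We have $0\le u_j\le C\delta$ and $\|u_j\|_{\mathcal K}^2\ge c\delta^2h^k$. The function $u_j$ vanishes at $\tau\in\{0,1\}$ and outside a set of measure $Ch^k$. Moreover, $|\partial_\tau u_j|\le C\delta$ if $\kappa<2$, and $|\partial_\tau u_j|\le C\delta/h$ if $\kappa=2$. In all three cases,
$$n\int_D\{u_j^2+(\partial_\tau u_j)^2\}\le Cn\delta^2h^{t-\kappa}\le Cc_0^2.$$
By Lemma 4 in Appendix B, for small $c_0$, changing one coordinate of $\omega$ changes the law of the sample by at most $1/2$ in total variation. Assouad's lemma bounds the maximal risk below by $\sum_j\|u_j\|_{\mathcal K}^2/16\ge c\delta^2$. ∎

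### Proof of Theorem 3

Choose a smooth $\chi:D\to[0,1]$ that equals one near $\zeta_0$ and is supported where $\partial_\tau H$ has the fixed direction. Use the preceding perturbations with $k=t-1$ and $h\asymp n^{-1/(2\beta+t-1)}$, in affine coordinates whose last axis has that direction.

Take $\Omega\subset O$ so small that the image of Lebesgue measure on $\{\chi=1\}$ has a density bounded below on $\Omega$. All the resulting parameters belong to $\Theta_*$. We have $|\partial_\tau(\chi u_j)|\le C\delta$, although $\partial_\tau u_j$ may be much larger outside the support of $\chi$.

Fix $j$ and $\omega$ with $\omega_j=0$. Let $\omega'$ be obtained by setting this coordinate to one. For a constant $M$, compare
$$f_{\omega'}=f_\omega+u_j\qquad\text{and}\qquad f_*=f_\omega+M\chi u_j.$$
For large $n$, $f_*$ is a QRP, although it need not belong to the model. Couple two samples by using the same $(X_i,U_i,\mu_i)$, with responses $Y_i'=f_{\omega'}(X_i,U_i)$ and $Y_i^*=f_*(X_i,U_i)$. Denote the corresponding estimates by $\hat f'$ and $\hat f^*$.

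Let $\Lambda(f)$ be the empirical check loss on the first sample minus that on the second. Adding the two optimality inequalities cancels the penalty and gives
$$\Lambda(\hat f')\le\Lambda(\hat f^*).\tag{A.1}$$

*Step 1: $f_{\omega'}$ and $f_\omega$ satisfy the opposite inequality.* Let $F_\omega,F_{\omega'},F_*$ be the conditional distribution functions. Then
$$\mathbb E\{\Lambda(f_{\omega'})-\Lambda(f_\omega)\}=\int_Dp(x)\int_{f_\omega(x,\tau)}^{f_{\omega'}(x,\tau)}(F_{\omega'}-F_*)(y\mid x)\,dy\,dx\,d\tau.\tag{A.2}$$
Everywhere, $F_{\omega'}-F_\omega\ge-C\delta$ and $F_\omega-F_*\ge0$.

On a set of $(x,\tau)$ of measure at least $ch^k$, we have $\chi u_j\ge c\delta$. For such a point and $y$ in the inner integral, put $\tau_*=F_*(y\mid x)$. Then $|\tau_*-\tau|\le CM\delta$, so for large $n$,
$$f_\omega(x,F_\omega(y\mid x))-f_\omega(x,\tau_*)=M(\chi u_j)(x,\tau_*)\ge cM\delta.$$
Hence $(F_\omega-F_*)(y\mid x)\ge cM\delta$. Thus (A.2) is at least $(cM-C)\delta^2h^k$, with constants independent of $M$ and $c_0$. Fix $M$ so that it is at least $4\delta^2h^k$.

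Each summand of $\Lambda(f_{\omega'})-\Lambda(f_\omega)$ is $O(\delta)$. It vanishes unless $H(X_i,U_i)\in\Omega_j$, and only levels within $O(\delta)$ of $U_i$ contribute to it. Its second moment is therefore $O(\delta^3h^k)$. Since $n\delta h^k\to\infty$, Chebyshev's inequality gives
$$\mathbb P\{\Lambda(f_{\omega'})-\Lambda(f_\omega)\ge2\delta^2h^k\}\ge3/4.\tag{A.3}$$
By Lemma 4, we can now fix $c_0$ so that the sample laws under $f_*$ and $f_\omega$ are within $1/4$ in total variation.

*Step 2: a local error is unavoidable.* Define the disjoint sets
$$N_j=\{(x,f_{\theta^0}(x,\tau)):H(x,\tau)\in\Omega_j\}.$$
If $Y_i'\ne Y_i^*$, then $U_i$ lies in a maximal open interval on which $H(X_i,\cdot)\in\Omega_j$. At its endpoints, $f_{\omega'}$ and $f_*$ equal $f_{\theta^0}$. By monotonicity, $(X_i,y)\in N_j$ for every $y$ between $Y_i'$ and $Y_i^*$.

Choose $C_1$ with $|Y_i'-Y_i^*|\le C_1\delta$. For any sample, define
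$$B_j(f,f')=\frac1n\sum_i\int\!\!\int_{|y-Y_i|\le C_1\delta}I_{N_j}(X_i,y)\,\big|I\{y<f(X_i,\tau)\}-I\{y<f'(X_i,\tau)\}\big|\,dy\,\mu_i(d\tau).$$
Since $\partial_y\rho_\tau(y-o)=\tau-I(y<o)$ almost everywhere, we have $|\Lambda(f)-\Lambda(f')|\le B_j(f,f')$. This holds with $B_j$ computed on either of the coupled samples.

By (A.1) and (A.3),
$$\mathbb P_{\omega'}\{B_j(\hat f,f_{\omega'})\ge\delta^2h^k\}+\mathbb P_*\{B_j(\hat f,f_\omega)\ge\delta^2h^k\}\ge3/4.$$
Replacing $\mathbb P_*$ by $\mathbb P_\omega$ costs at most $1/4$. Averaging over $\omega$ and summing over the $h^{-k}$ indices $j$ gives
$$\max_\omega\mathbb E_\omega\sum_jB_j(\hat f,f_\omega)\ge\delta^2/4.\tag{A.4}$$

*Step 3: passing to population error.* Draw $\xi_i\sim\mu_i$ and independent $V_i$ uniform on $[-C_1\delta,C_1\delta]$. Let $\mathbb Q_n$ and $\mathbb Q$ be the empirical and population laws of $(X_i,\xi_i,Y_i+V_i)$. Let $A_f$ be the symmetric difference of the subgraphs of $f$ and $f_\omega$. Because the $N_j$ are disjoint,
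$$\sum_jB_j(f,f_\omega)\le2C_1\delta\,\mathbb E_{\xi,V}\mathbb Q_n(A_f).$$
The sets $A_f$, $f\in\mathcal F_n$, have VC dimension $\operatorname{Pdim}(\mathcal F_n)$. Also, $\mathbb Q(A_f)\le C\|f-f_\omega\|_D$, since the conditional density of $Y_i+V_i$ is bounded. Inequality (B.1) and Jensen's inequality yield
$$\mathbb E_\omega\sum_jB_j(\hat f,f_\omega)\le C\delta\Big\{\mathbb E_\omega\|\hat f-f_\omega\|_D+\frac{(1+\operatorname{Pdim}(\mathcal F_n))\log n}{n}\Big\}.$$
If the constant in (3.3) is small, the second term contributes at most $\delta^2/8$. Then (A.4) gives $\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|_D\ge c\delta$, which proves the theorem. ∎

### Proof of Corollary 1

The parameter is regular. Assumption 2 holds because $b_1(1/2)-b_1(0)=b_1(1)-b_1(1/2)>1$. Near $\zeta_0$, $\partial_\tau H$ is constant, so Theorem 3 applies.

The straight part of $b$ is parallel to the first axis and has length $0.6<1$. Hence every nonempty set $\{\tau\in(0,1):z-b(\tau)\in(0,1)^d\}$ contains an interval on which $b_2''>0$. The level rank is therefore two everywhere. Theorems 1 and 2 apply with $\kappa=2$ and $\nu=0$, and the perturbations in Theorem 2 can be supported in $O$.

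For small $O$, both $\|f_\theta-f_{\theta'}\|_D$ and $\|f_\theta-f_{\theta'}\|_{\mathcal K}$ are comparable on $\Theta_*$ to $\|g-g'\|_{L^2(O)}$. An approximate $L^2(\mathcal K)$ projection of the estimator onto this submodel therefore extends the upper bound to $D$. ∎

### Proof of Lemma 1

Interpolation on $\mathcal K'$ gives $|\partial_\tau(\tilde f-f_0)|\le C\sqrt\epsilon\le Cn^{-\alpha}$. Since $\mathcal K'$ is interior, Taylor's formula gives
$$\tau-F(\tilde f(x,\tau)\mid x)=\frac{f_0-\tilde f}{\partial_\tau f_0}(x,\tau)+O(\epsilon^2)$$
there. Hence the bias is at most $C\|w\|_1n^{-\alpha}\epsilon$.

For the variance, first replace $I(Y\le\tilde f(X,\tau))$ by $I(U\le\tau)$. The multiplier $m\,\partial_\tau\tilde f/\tilde p$ is bounded and Lipschitz in $\tau$. Integration by parts bounds the absolute value of the resulting summand by
$$C|W(X,U)|+C\int_0^1(|W|+|w_0|)(X,\tau)\,d\tau.$$
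Its second moment is at most $Ch^{\kappa-t}\log^2n$.

On $\mathcal K'$, the two indicators differ only if $|\tau-U|\le C\epsilon$. By Young's convolution inequality, the replacement error has second moment at most
$$C\epsilon^2\|w\|_2^2\le C\epsilon^2\|w\|_1\|w\|_\infty\le C\epsilon^2h^{-t}\log^2n.$$
Each summand is also bounded by $Ch^{-t}\log n$. Finally,
$$h^{\kappa-t}/n=h^{2\beta},\qquad h^{-t}/n=h^{2\beta-\kappa}\le h^\beta\le n^{-2\alpha}.$$
Bernstein's inequality completes the proof. ∎

### Proof of Lemma 2

*Charts.* Near $\zeta_j$, supplement $H$ by the coordinates $q$ of the orthogonal projection of $\zeta-\zeta_j$ onto the kernel of the Jacobian at $\zeta_j$. The inverse function theorem gives a chart $\Xi_j(y,q)$, defined for $|y-z|<r$ and $|q|<r$, with
$$H(\Xi_j(y,q))=y.$$
The chart and its inverse have bounded derivatives, and $r>0$ is a small constant. If the kernel is trivial, $q$ is omitted.

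Let $\mathbf e$ be the unit vector in the $\tau$ direction, and define $\Phi_j(y;q,a)=H(\Xi_j(y,q)+a\mathbf e)$. Then $\Phi_j(y;q,0)=y$ and
$$\partial_y\Phi_j=\mathrm{Id}+O(|a|),\qquad\partial_a\Phi_j=\partial_\tau H(\zeta_j)+O(r+|a|).\tag{A.5}$$

*The path.* Start from $Z_0$ uniform on the ball $B(z,h)$. Perform rounds $i=0,\dots,i_*$ at scales $\ell_i=2^ih$, where $r'/2<\ell_{i_*}\le r'$ and $r'$ is a constant much smaller than $r$.

Each round has $\kappa$ legs, which use charts $1,\dots,\kappa$ in turn. A leg starting at $Z$ draws $q$ uniformly from $\{|q|<r\}$ and $a$ uniformly from $[0,\ell_i]$, independently of each other and of the past. It sets
$$\zeta^-=\Xi_j(Z,q),\qquad\zeta^+=\zeta^-+a\mathbf e,$$
and moves to $H(\zeta^+)$. From the final position $Z$, draw one more $q$ and set $\zeta^*=\Xi_1(Z,q)$.

The lengths $a$ sum to at most $4r'$. For small $r$, and then small $r'$, all positions stay in $B(z,r)$. All the points $\zeta^\pm,\zeta^*$ stay within $\lambda/2$ of a witness.

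*Density bounds.* Condition on all the draws of $q$ and $a$. Any position has the form $\Psi(Z_0)$. By (A.5), the Jacobian of $\Psi$ is within $1/2$ of the identity. So the conditional density of the position is at most $Ch^{-t}$ and vanishes outside $B(\Psi(z),2h)$.

Suppose that the position is reached at or after the end of round $i$. Regard $\Psi(z)$ as a function of the $\kappa$ lengths in that round. By (A.5), its Jacobian is within $\lambda/2$ of the fixed matrix $(\partial_\tau H(\zeta_j))_{j\le\kappa}$, provided $r$ is small. The lengths range over a convex set, so this function multiplies distances by at least $\lambda/2$. For each $y$, the probability that $|\Psi(z)-y|\le2h$ is therefore at most $C(h/\ell_i)^\kappa$. The unconditional density of the position is at most
$$Ch^{\kappa-t}\ell_i^{-\kappa}.\tag{A.6}$$

The starting position of a leg in round $i$ also satisfies (A.6). For $i\ge1$ use round $i-1$, and for $i=0$ use the bound $Ch^{-t}$. The density of $\zeta^-$ obeys the same bound, by change of variables. So does that of $\zeta^+$, which is an independent shift of $\zeta^-$. The density of $\zeta^*$ is at most $Ch^{\kappa-t}$.

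*The weight.* Let $K$ be the polynomial that represents evaluation at zero on polynomials of degree at most $\lfloor\beta\rfloor$, under the uniform law on the unit ball. Put $R=K((Z_0-z)/h)$. Then $|R|\le C$, and Taylor's formula gives
$$|\mathbb E\{Rg(Z_0)\}-g(z)|\le C\|g\|_{C^\beta}h^\beta.\tag{A.7}$$

Let $w_0$ be the density of the signed measure $\mathbb E(R\,\delta_{\zeta^*})$. For each leg, let $W_{\rm leg}$ be the density of $\mathbb E(R\int_0^a\delta_{\zeta^-+u\mathbf e}\,du)$. Testing against smooth functions shows that $\partial_\tau W_{\rm leg}$ is the density of $\mathbb E\{R(\delta_{\zeta^-}-\delta_{\zeta^+})\}$. In particular, $W_{\rm leg}$ has a version that is absolutely continuous in $\tau$.

Set $W=\sum W_{\rm leg}$ and $w=w_0+\partial_\tau W$. The increments along the path telescope:
$$\int w\,(g\circ H)=\mathbb E\Big[R\Big\{g(H(\zeta^*))+\sum_{\rm legs}\big(g(H(\zeta^-))-g(H(\zeta^+))\big)\Big\}\Big]=\mathbb E\{Rg(Z_0)\}.$$
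With (A.7), this proves the approximation bound.

Each of $w_0$ and $\partial_\tau W_{\rm leg}$ has $L^1$ norm at most $C$ and supremum norm at most $Ch^{-t}$. Also, $\|w_0\|_2^2\le Ch^{\kappa-t}$. For a leg in round $i$, (A.6) gives
$$\|W_{\rm leg}\|_2^2\le\|W_{\rm leg}\|_1\|W_{\rm leg}\|_\infty\le C\ell_i^{2-\kappa}h^{\kappa-t}\le Ch^{\kappa-t}.$$
There are $O(\log(1/h))$ legs, so $w$ is admissible. ∎

### Proof of Lemma 3

Construct the boxes backwards from $\mathcal K_J$. For $\theta\in\Theta_0$ and $\zeta\in\mathcal K_j$, regularity and the rank assumption provide witnesses for $H_v(\zeta)$ with some positive $\lambda$.

For $(\theta',\zeta')$ near $(\theta,\zeta)$, the corresponding map $H_v'$ is close to $H_v$ in $C^1$. By the inverse function theorem, the equation $H_v'(\cdot)=H_v'(\zeta')$ has a solution near each original witness. These solutions are witnesses with constant $\lambda/2$.

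Compactness of $\Theta_0\times\mathcal K_j$ gives one $\lambda_j>0$ valid on a neighborhood of $\Theta_0$. Decrease it so that $\mathcal K_{j-1}\supset\mathcal K_j$. Intersect the $J$ neighborhoods, and shrink the result so that the strict inequalities of Definition 1 hold uniformly. ∎

## Appendix B. Supporting lemmas

**Lemma 4.** *Let $q$ and $q+u$ be $C^2$ quantile functions on $[0,1]$. Suppose that their first derivatives are at least $c$, their second derivatives are bounded by $C$, and $u(0)=u(1)=0$. Their densities satisfy*
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le C'\int_0^1(u^2+u'^2).$$

*Proof.* For $a\in[0,1]$, let $F_a$ and $p_a$ be the distribution function and density with quantile function $q_a=q+au$. These laws have a common support. Differentiating $q_a(F_a(y))=y$ gives $\partial_aF_a=-(u/q_a')\circ F_a$. Hence $\partial_ap_a=-\{(u/q_a')'\circ F_a\}p_a$. By the Cauchy–Schwarz inequality, the left side is at most
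$$\frac14\int_0^1\!\!\int_0^1\{(u/q_a')'(\tau)\}^2\,d\tau\,da\le C'\int_0^1(u^2+u'^2).\qquad∎$$

We apply Lemma 4 conditionally on $X$. If the resulting squared Hellinger distance for one observation is $\mathsf h^2$, the total variation distance between the laws of $n$ observations is at most $\sqrt n\,\mathsf h$.

*Assouad's lemma* (Tsybakov, 2009, Section 2.7.2). Let $f_\omega=f+\sum_j\omega_ju_j$, where $\omega$ is binary and the $u_j$ are nonzero on disjoint sets. If the sample laws at neighboring $\omega$ are within $1/2$ in total variation, then every estimator has maximal squared $L^2$ risk at least $\sum_j\|u_j\|_2^2/16$.

*Relative deviations* (a consequence of Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class $\mathcal A$ of sets with VC dimension $V$, and $n\ge2$ i.i.d. observations,
$$\mathbb E\sup_{A\in\mathcal A}\{\mathbb Q_n(A)-2\mathbb Q(A)\}\le C(1+V)\frac{\log n}{n}.\tag{B.1}$$
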